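\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{ass}{A\hspace{-3pt}}

\begin{document}
\title{Median of Means Principal Component Analysis:\\ Exact Rates and the Cost of Ranking Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) can be defined by minimizing the reconstruction error or by maximizing the explained variance. The two definitions stop agreeing when the average is replaced by a median of block means. Median of Means PCA (MoMPCA), due to Paul, Chakraborty and Das, uses the first one, and we ask what this choice costs. For $N$ observations from a spiked Gaussian model in dimension $p$, split into $L$ blocks of which $m$ contain outliers, we show that the worst-case excess risk of MoMPCA is of exact order
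\[
\min\Big\{\frac{pL}{N},\ \Big(\frac{p^3L}{N^3}\Big)^{1/4},\ \frac{p}{N^{2/3}}\Big\}+m\sqrt{\frac{p}{LN}},
\]
truncated at one. There are no logarithmic factors. Consequently, MoMPCA is consistent on clean data if and only if $N\gg pL^{1/3}$. With the best choice of $L$, it withstands $m\ge1$ outliers if and only if $N\gg p\sqrt m+m\sqrt p$. In contrast, maximizing the median of the explained variances requires only $N\gg p+m$. The proofs localize the Rademacher analysis to the few blocks that lie near the median.
\end{abstract}

\section{Introduction}

Given centered points $x_1,\dots,x_N\in\Real^p$, PCA selects a subspace $V$ from the set $\cV_d$ of all $d$-dimensional subspaces. Pearson \cite{pearson} asks that the residuals $\xi_V(x)=\|x-\Pi_Vx\|^2$ be small on average, and Hotelling \cite{hotelling} asks that the projections $\|\Pi_Vx\|^2$ be large on average. These are the same problem, since
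\begin{equation}\label{pyth}
\xi_V(x)+\|\Pi_Vx\|^2=\|x\|^2 .
\end{equation}

To protect PCA from outliers, Paul, Chakraborty and Das \cite{pcd} split the sample into $L$ blocks and minimize the median of the block averages of $\xi_V$. Under a fourth moment assumption, they bound the excess risk of this estimator, MoMPCA, by a multiple of $(\E\|x\|^4)^{1/2}\sqrt{(L+d)/N}$, provided that $L$ exceeds twice the number of outliers by a fixed factor. For fixed $d$ and coordinates of unit size, the bound is $p\sqrt{L/N}$.

A median is not additive, so the right-hand side of \eqref{pyth} no longer drops out of the optimization. Although it does not depend on $V$, in high dimension it largely decides which block is the median. How much accuracy is lost in this way, and how many outliers can MoMPCA actually tolerate? To answer, one needs upper and lower bounds for the estimator itself. We obtain them in the spiked Gaussian model with fixed rank and signal strength. Our contributions are the following.

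\begin{itemize}
\item We determine the excess risk of MoMPCA up to constants, jointly in the sample size, the dimension, the number of blocks and the number $m$ of contaminated blocks (Theorem \ref{main}). Even on clean data there are three regimes. The middle one, with exponent $3/4$, is invisible in fixed dimension.
\item We replace the sufficient condition $N\gg p^2L$ of \cite{pcd} by the necessary and sufficient condition $N\gg pL^{1/3}+pm^2/L$, and we find the best number of blocks (Corollary \ref{cor}). Whatever admissible $L$ is used, one outlier can force an excess risk of order $(p/N)^{2/3}$, and $(N/p)^2$ outliers can force one of constant order.
\item We show that the loss of consistency comes from the use of residuals. The maximizer of the median explained variance is consistent as soon as $N\gg p+m$, without tuning $L$ (Theorem \ref{var}).
\end{itemize}

Section \ref{setup} defines the estimators and the model. Section \ref{theory} contains the results and their proofs, and Section \ref{concl} concludes.

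\textbf{Notations:} $\Pi_V$ is the orthogonal projector onto $V$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The $j$-th smallest of $R_1,\dots,R_L$ is $R_{(j)}$. Positive constants $c,C$ may change from line to line. They may depend on the parameters $d,\lambda,\eta$ below and on quantities declared fixed, such as a confidence level $\delta$, but never on $N,p,L,m$. We write $u\asymp v$ if $cv\le u\le Cv$.

\subsection{Related Works}
Apart from \cite{pcd}, the closest work is that of Lecu\'e, Lerasle and Mathieu \cite{llm} on general median of means (MoM) minimizers. They prove slow rates, point to the non-linearity of the median as an obstacle to localization, and report simulations that suggest faster rates. Sharper results exist when the median is replaced by a smooth Huber-type estimator of location. In that setting, Minsker \cite{minsker18} obtained uniform bounds with an outlier term of order $m/\sqrt{LN}$ times the standard deviation of the loss, which is the form of our last term. Mathieu and Minsker \cite{mm} proved upper bounds of order $N^{-2/3}$ and $N^{-3/4}$. Minsker \cite{minsker20} proved asymptotic normality at rate $\sqrt N$ and left the case of the median open. Tournaments and min-max estimators \cite{lm,ll} avoid the difficulty by taking medians of loss differences.

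With blocks of size one, MoMPCA is an orthogonal version of least median of squares \cite{rousseeuw}. The exponent $2/3$ in our third regime is thus the cube-root phenomenon of Kim and Pollard \cite{kp}, who work in fixed dimension. Zamar \cite{zamar} studied the population bias of robust orthogonal regression and found that its breakdown point depends on the signal-to-noise ratio. Minimizing a robust scale of the residuals \cite{maronna} and maximizing a robust scale of the projections \cite{lichen} are both classical, and our second estimator is the MoM version of the latter.

Other methods are known to handle a constant fraction $\epsilon$ of outliers in high dimension. Matrix depth attains the minimax rate $p/N+\epsilon^2$ in Huber's model \cite{cgr}, and filtering gives fast algorithms \cite{dkpp}. Our subject is the MoM minimizer itself. We know of no earlier lower bound or fast rate for MoMPCA, and of no earlier appearance of the middle regime.

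\subsection{Motivation and a Heuristic Calculation}
The following calculation explains the rate and is not used in the proofs. Let $B=N/L$. The residual sums of the blocks have spread $\sqrt{Bp}$, so about $\rho=L/\sqrt{Bp}$ of them fall in a unit interval at the median. Tilting the true subspace by an angle $a/\sqrt B$ raises a typical sum by about $a^2$. However, the tilt has about $p$ free parameters, and these can be used to lower $K\le p$ chosen blocks by $a\sqrt{p/K}$ each. Lowering the median by $s$ only takes $K\approx1+\rho s$ blocks. Solving $s=a^2=a\sqrt{p/K}$ gives $s\approx\min\{p,\sqrt{p/\rho}\}$.

If $\rho>p$, then $a<1$ and a different balance applies. About $\rho a$ blocks cross the median at random, the best tilt gains $\sqrt{\rho ap}$ net crossings, and equating this with $\rho a^2$ gives $s\approx(p/\rho)^{2/3}$. Finally, a subspace passing through $m$ remote outliers gains about $m$ ranks, which are worth $m/\rho$. Dividing these four quantities by $B$ gives the four terms in the abstract.

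\section{Two Formulations of PCA with Median of Means}\label{setup}

Let $N=LB$ with $L=2h-1$ odd, and partition the indices into blocks $B_1,\dots,B_L$ of size $B$. Discarding a remainder changes $N$ by a factor of at most two. We study
\[
\hat V\in\operatorname*{argmin}_{V\in\cV_d}\ \operatorname*{Median}_{\ell\le L}\ \frac1B\sum_{i\in B_\ell}\xi_V(x_i),
\qquad
\tilde V\in\operatorname*{argmax}_{V\in\cV_d}\ \operatorname*{Median}_{\ell\le L}\ \frac1B\sum_{i\in B_\ell}\|\Pi_Vx_i\|^2 .
\]
The first is MoMPCA. As in the theory of \cite{pcd}, we consider global optimizers and take the center to be known.

\begin{ass}\label{a1}
Outside a fixed set $\cO$ of indices, the observations are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma=I+\lambda\Pi_{V^*}$. Here $V^*\in\cV_d$, $\lambda>0$ and $d+2\le p\le N$.
\end{ass}
\begin{ass}\label{a2}
The set $\cO$ meets exactly $m$ blocks, and $L>(2+\eta)m$ for some $\eta>0$.
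\end{ass}

The outliers $(x_i)_{i\in\cO}$ are arbitrary and may depend on the inliers. The excess risk of $V$ is
\[
\Risk(V)=\E\,\xi_V(x)-\E\,\xi_{V^*}(x)=\tfrac\lambda2\|\Pi_V-\Pi_{V^*}\|^2\le\lambda d,\qquad x\sim\mathcal N(0,\Sigma).
\]

\section{Theoretical Properties}\label{theory}

\subsection{Notation and Setup}
Until Section \ref{risk} there are no outliers, $L$ need not be odd, and any condition relating $p$ to $N$ is stated explicitly. We study a general order statistic of the block losses, because outliers will enter as a change of rank.

Take $V^*=\operatorname{span}(e_1,\dots,e_d)$ and $q=p-d\ge2$. Write block $\ell$ as a $B\times p$ matrix $X_\ell=(Y_\ell,Z_\ell)$, where $Y_\ell$ has $d$ columns. Put
\[
F_\ell(V)=\|X_\ell(I-\Pi_V)\|^2,\qquad R_\ell=F_\ell(V^*)=\|Z_\ell\|^2,\qquad E_\ell=X_\ell^\top X_\ell-B\Sigma .
\]
We drop the index for a generic block. With $a(V)^2=B\,\Risk(V)$, we have
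\begin{equation}\label{decomp}
F_\ell(V)=R_\ell+a(V)^2+D_\ell(V),\qquad D_\ell(V)=\langle\Pi_{V^*}-\Pi_V,E_\ell\rangle .
\end{equation}
Let $\cV(a)=\{V\in\cV_d:a(V)\le a\}$. The scales of the problem are
\[
\sigma=\sqrt{Bq},\quad \rho=\frac L\sigma,\quad n(u)=\min\{1+\rho u,L\},\quad
b=\min\{p,\sqrt{p/\rho}\},\quad s_*=\min\{b,(p/\rho)^{2/3}\}.
\]
Thus $s_*=b\ge1$ if $\rho\le p$, while $s_*=(p/\rho)^{2/3}\le b<1$ if $\rho>p$. Since $L\sigma\ge\sqrt{Nq}$ and $q\asymp p$,
\begin{equation}\label{pN}
p/L\le Cb\quad\text{and}\quad \rho b\le p/b\le CL\qquad\text{whenever }p\le2N.
\end{equation}

Let $H$ be the distribution function of $R\sim\chi^2_{\sigma^2}$. For a fixed $\alpha>0$, call $t$ \emph{central} if $\alpha\le H(t)\le1-\alpha$.

\begin{lemma}\label{pop}
We have $H'\le C/\sigma$ everywhere. If $t$ is central, then $|t|\asymp\sigma^2$ and $|t-\E R|\le C\sigma$. The points of $[t-c\sigma,t+c\sigma]$ are then central with $\alpha/2$ in place of $\alpha$, and $H'\ge c/\sigma$ on this interval. Moreover, for all $V$,
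\[
c\min\{1,a(V)^2/\sigma\}\le H(t)-\sP(F(V)\le t)\le Ca(V)^2/\sigma .
\]
\end{lemma}
\begin{proof}
The statements about $H$ follow from Stirling's formula for the chi-square density with $\sigma^2\ge2$ degrees of freedom.

The compression of $\Sigma$ to $V^\perp$ has eigenvalues $1+\lambda_j$, $j\le q$, with $0\le\lambda_j\le\lambda$ and $\sum_j\lambda_j=\Risk(V)$. Hence $F(V)$ has the law of $R(1+\zeta)$, where $\zeta=\sum_j\lambda_j\beta_j\le\lambda$ and $(\beta_j)$ is a Dirichlet$(B/2,\dots,B/2)$ vector independent of $R$. Therefore $\sP(F(V)\le t)=\E H(t/(1+\zeta))$, and $t-t/(1+\zeta)\asymp\sigma^2\zeta$. The difference to be estimated is thus of order $\E\min\{1,\sigma\zeta\}$. Now $\E\sigma\zeta=a(V)^2/\sigma$, which gives the upper bound. Also $\E\zeta^2\le3(\E\zeta)^2$, because $\E\beta_j^2\le3/q^2$. The Paley--Zygmund inequality gives the lower bound.
\end{proof}

Let $\kappa=\eta/(4+2\eta)$ and fix a rank $k$ with $\min\{k,L+1-k\}\ge\kappa L$. Let $Q(V)$ be the $k$-th smallest of the $F_\ell(V)$, and let $M=Q(V^*)=R_{(k)}$.

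\begin{lemma}\label{order}
Fix $\delta>0$. For suitable $\alpha,c,C$, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $M$ is central and $|H(M)-k/L|\le C/\sqrt L$.
\item[(ii)] $|R_{(k\pm j)}-M|\le Cj/\rho$ for all $0\le j\le\kappa L/2$. Consequently, for every $s>0$, each of the intervals $(M-s,M]$ and $[M,M+s)$ contains at least $c\,n(s)$ of the $R_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variables $U_j=H(R_{(j)})$ are uniform order statistics. Markov's inequality gives $\sP(U_j\le u)\le Lu/j$, and a symmetric bound holds near one. So, for small $\alpha$, all the order statistics in question are central with probability at least $1-\delta/3$. Together with $\E(U_k-k/L)^2\le C/L$, this gives (i).

The uniform spacings are exchangeable, so $|U_{k\pm j}-U_k|/j$ is a reverse martingale in $j$ with mean $1/(L+1)$. Doob's inequality bounds its maximum by $C/L$ with probability at least $1-\delta/6$ for each sign. As $H'\ge c/\sigma$ on the central range, (ii) follows.
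\end{proof}

Call $t$ \emph{regular} if it satisfies (i) in place of $M$. Let $\sP_t$ and $\E_t$ denote conditioning on $M=t$ and on which blocks have $R_\ell<t$, $R_\ell=t$ and $R_\ell>t$. We call these the \emph{lower} blocks, the \emph{pivot} and the \emph{upper} blocks. Under $\sP_t$ the blocks are independent. For regular $t$, each block other than the pivot has density at most $1/\alpha$ with respect to the unconditional law. From now on $t$ is regular, and all bounds under $\sP_t$ are uniform in $t$.

\subsection{Local Bounds on the Rademacher Complexity}
We first count the blocks that some $V\in\cV(a)$ can move far enough to matter. Define
\begin{align*}
T(a,u)&=\sup_{V\in\cV(a)}\#\big\{\ell:|D_\ell(V)|\ge\max(u,|R_\ell-M|/2)\big\},\\
\Phi(a,u)&=\frac{n(u)a^2}{u^2}+\frac{a\sqrt{n(u)p}}{u}+\frac{ap}{u\sqrt B}.
\end{align*}

\begin{lemma}\label{count}
For all $a,u>0$, we have $\E_tT(a,u)\le C\Phi(a,u)$.
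\end{lemma}
\begin{proof}
\emph{Step 1.} Consider a block whose law either (I) has density at most $C$ with respect to the Gaussian law, or (II) is the Gaussian law given $R=x$, where $|x-\E R|\le C\sigma$. We claim that
\begin{equation}\label{cosh}
\E\cosh\langle A,E\rangle\le\exp(CB\|A\|^2)\qquad\text{for symmetric $A$ with }\|A\|\le c .
\end{equation}
For a Gaussian block, diagonalize $\Sigma^{1/2}A\Sigma^{1/2}$ and use the chi-square moment generating function. Case (I) follows because $\cosh-1\ge0$ and $C(e^z-1)\le e^{Cz}-1$ for $C\ge1$, $z\ge0$.

For (II), let $(Y,Z')$ be a Gaussian block conditioned on $\sigma^2\le\|Z'\|^2\le\sigma^2+\sigma$. This law is of type (I); let $E'$ be its centered Gram matrix. With $\gamma^2=x/\|Z'\|^2$, the block $(Y,\gamma Z')$ has the required law, and $|\gamma^2-1|\le C/\sigma$. Split $A=A_0+A_1+A_2$ into its $YY$, off-diagonal and $ZZ$ parts. Then
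\[
\langle A,E\rangle=\sum_{i=0}^2\gamma^i\langle A_i,E'\rangle+(\gamma^2-1)B\operatorname{tr}A_2 .
\]
The last term is at most $C\sqrt B\|A\|$ in absolute value, and $\gamma\le C$. Convexity of $\cosh$ now gives \eqref{cosh}.

\emph{Step 2.} For $n$ independent blocks satisfying \eqref{cosh}, we show that
\begin{equation}\label{ramp}
\E\sup_{V\in\cV(a)}\#\{\ell:|D_\ell(V)|\ge u\}\le C\Big(\frac{na^2}{u^2}+\frac{a\sqrt{np}}u+\frac{ap}{u\sqrt B}\Big).
\end{equation}
We use the ramp function argument of \cite{llm,pcd}. The function $\varphi(z)=\min\{1,(2|z|/u-1)_+\}$ is $2/u$-Lipschitz and satisfies $\one\{|z|\ge u\}\le\varphi(z)\le4z^2/u^2$. Letting $A\to0$ along a ray in \eqref{cosh} shows that $\E D_\ell(V)^2\le Ca^2$. The matrix $\Pi_{V^*}-\Pi_V$ has rank at most $2d$, hence nuclear norm at most $Ca/\sqrt B$. By symmetrization and contraction \cite{lt}, the left side of \eqref{ramp} is at most
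\[
\frac{Cna^2}{u^2}+\frac{Ca}{u\sqrt B}\,\E\Big\|\sum_\ell\epsilon_\ell E_\ell\Big\|_{\rm op},
\]
where the $\epsilon_\ell$ are independent Rademacher signs. Apply \eqref{cosh} to $A=zvv^\top$, with $v$ in a $1/4$-net of the sphere of size at most $9^p$. This bounds the last expectation by $C\inf_{0<z\le c}(p/z+nBz)\le C(\sqrt{nBp}+p)$, which proves \eqref{ramp}.

\emph{Step 3.} Let $u_j=2^ju$, and let $J\ge0$ be the first index with $u_J\ge\sigma$. A block counted in $T(a,u)$ either has $|D_\ell(V)|\ge u_J/2$, or has $|R_\ell-t|\le u_{j+1}$ and $|D_\ell(V)|\ge u_j/2$ for some $j<J$. In the first case, apply \eqref{ramp} to all $L=n(u_J)$ blocks. In the second, condition on all the $R_\ell$. The blocks with $|R_\ell-t|\le u_{j+1}$ are then of type (II), and their expected number is at most $Cn(u_j)$. By \eqref{ramp} and Jensen's inequality,
\[
\E_tT(a,u)\le C\sum_{j\le J}\Phi(a,u_j).
\]
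Since $\Phi(a,2^ju)\le2^{-j/2}\Phi(a,u)$, the lemma follows.
\end{proof}

For small $a$, crossings in the two directions nearly cancel, and we need a signed count. Let
\[
\Gamma(V,x)=\sum_{\ell\ne\text{pivot}}\big(\one\{F_\ell(V)\le x\}-\one\{R_\ell<t\}\big).
\]
There are $k-1$ lower blocks, so
\begin{equation}\label{sign}
\Gamma(V,x)>0\ \Longrightarrow\ Q(V)\le x,\qquad \Gamma(V,x)<0\ \Longrightarrow\ Q(V)>x .
\end{equation}

\begin{lemma}\label{vc}
If $w\ge a+a^2+|x-t|+p/\rho$, then
\[
\E_t\sup_{V\in\cV(a)}\Big|\Gamma(V,x)-L\big\{\sP(F(V)\le x)-H(t)\big\}\Big|^2\le C\rho wp .
\]
\end{lemma}
\begin{proof}
Since $\rho w\ge p\ge1$, we may assume that $L$ is large. Group the blocks other than the pivot into
\[
J_0=\{\ell:|R_\ell-t|\le2w\},\qquad J_j=\{\ell:2^jw<|R_\ell-t|\le2^{j+1}w\},\quad j\ge1.
\]
Let $T_j$ be the largest number, over $V\in\cV(a)$, of nonzero summands of $\Gamma(V,x)$ in $J_j$. For $j\ge1$, a nonzero summand forces $|D_\ell(V)|\ge|R_\ell-t|-w\ge|R_\ell-t|/2$ by \eqref{decomp}. Thus $T_j\le T(a,2^{j-1}w)$. As $\Phi(a,w)\le C\rho w$ and $T_0\le|J_0|$, we obtain for all $j\ge0$
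\begin{equation}\label{groups}
\E_tT_j\le C2^{-j/2}\rho w,\qquad \E_t|J_j|\le C2^j\rho w .
\end{equation}

The condition $F_\ell(V)\le x$ is a quadratic inequality in the $pd$ entries of an orthonormal basis of $V$. By Warren's bound on sign patterns \cite{warren}, the supports of the summands form a class of VC dimension at most $Cp$. The sign of a nonzero summand does not depend on $V$. For a class of VC dimension $v$ whose members are subsets of size at most $T$ of an $n$-point set, with $T\le n$, Haussler's packing bound \cite{haussler} and Dudley's integral give
\[
\E\sup_A\Big|\sum_{\ell\in A}\epsilon_\ell\Big|\le C\sqrt{vT\log(en/T)}\le C\sqrt v\,T^{3/8}n^{1/8}.
\]
Symmetrize, apply this bound in each group, and use Jensen's inequality and \eqref{groups}:
\[
\E_t\sup_{V\in\cV(a)}|\Gamma(V,x)-\E_t\Gamma(V,x)|\le C\sqrt{\rho wp}\sum_{j\ge0}2^{-j/16}\le C\sqrt{\rho wp}.
\]
The norm of a sum of independent, uniformly bounded vectors has $L^2$ norm at most $C$ times one plus its mean \cite[Theorem 6.20]{lt}. The last bound therefore also holds in $L^2$.

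It remains to compute the mean. Let $P_+=\sP(F(V)\le x,R>t)$ and $P_-=\sP(F(V)>x,R<t)$. Then $P_+-P_-=\sP(F(V)\le x)-H(t)$, and
\[
\E_t\Gamma(V,x)=\frac{L-k}{1-H(t)}P_+-\frac{k-1}{H(t)}P_- .
\]
By regularity, both coefficients are $L+O(\sqrt L)$. In particular $L(P_++P_-)\le2\sum_j\E_tT_j\le C\rho w$. Replacing the coefficients by $L$ thus costs at most $C\sqrt L(P_++P_-)\le C\sqrt{\rho w}$.
\end{proof}

\subsection{Uniform Concentration Bounds}
We now show that $Q$ grows quadratically away from $V^*$ and is nearly constant close to $V^*$. Both proofs use the identity and bound
\begin{equation}\label{ratio}
\frac{\Phi(a,s)}{n(s)}=\frac{a^2}{s^2}+\frac a{\sqrt s}\sqrt{\psi(s)}+\frac a{\sqrt B}\psi(s),\qquad
\psi(s):=\frac p{s\,n(s)}\le\frac p{Ls}+\frac bs+\frac{b^2}{s^2}.
\end{equation}
In both we work on the event of Lemma \ref{order}, applied with $\delta/3$.

\begin{proposition}\label{growth}
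Fix $\delta>0$. With probability at least $1-\delta$, every $V$ with $a(V)^2\ge C(s_*+p/L)$ satisfies $Q(V)\ge M+c\,a(V)^2$.
\end{proposition}
\begin{proof}
Consider the nonempty shells $a/2<a(V)\le a$, where $a$ is an integer power of two. They all have $a^2\le CB$.

First suppose that $a^2\ge A(1+b+p/L)$ for a large constant $A$, and put $s=a^2/16$. If $Q(V)\le M+s$ for some $V$ in the shell, then Lemma \ref{order}(ii) gives at least $c\,n(s)$ blocks with $R_\ell>M-s$ and $F_\ell(V)\le M+s$. For these blocks,
\[
-D_\ell(V)\ge3s+R_\ell-M\ge\max(s,|R_\ell-M|).
\]
Hence $T(a,s)\ge c\,n(s)$. By Lemma \ref{count}, Markov's inequality and \eqref{ratio}, this has $\sP_t$-probability at most $C\sqrt{1+b+p/L}\,/a$. The sum over these shells is at most $C/\sqrt A\le\delta/3$. This finishes the proof if $\rho\le p$.

If $\rho>p$, the shells with $A's_*\le a^2\le3A$ remain, where $A'$ is another large constant. Put $x=t+c_1a^2$. For small $c_1$, Lemma \ref{pop} gives $L\{\sP(F(V)\le x)-H(t)\}\le-c\rho a^2$ throughout the shell. Since $p/\rho=s_*^{3/2}\le a$, Lemma \ref{vc} applies with $w=Ca$. So $\Gamma(V,x)<0$ on the whole shell, except with probability
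\[
C\rho ap/(\rho a^2)^2=C(s_*/a^2)^{3/2}.
\]
These probabilities sum to at most $\delta/3$ for large $A'$, and \eqref{sign} completes the proof.
\end{proof}

\begin{proposition}\label{flat}
Let $p\le2N$ and fix $\delta,c_0>0$. There is a constant $\eps>0$ such that for each $s\ge c_0s_*$, with probability at least $1-\delta$,
\[
|Q(V)-M|\le s\qquad\text{for all $V$ with }a(V)^2\le\eps\min\{s,B\}.
\]
\end{proposition}
\begin{proof}
Put $a^2=\eps\min\{s,B\}$. First let $s<s_1$, where $s_1\le\min\{1,c_0\}$ is a small constant. Then $s_*<1$, so $p/\rho=s_*^{3/2}\le Cs^{3/2}$. For $V\in\cV(a)$ and small $\eps$, Lemma \ref{pop} shows that $L\{\sP(F(V)\le x)-H(t)\}$ is at least $c\rho s$ at $x=t+s$ and at most $-c\rho s$ at $x=t-s$. Apply Lemma \ref{vc} at both levels, with $w=C(\sqrt\eps+\sqrt{s_1})\sqrt s$. By \eqref{sign}, the claim fails with $\sP_t$-probability at most
\[
C\rho wp/(\rho s)^2\le C(\sqrt\eps+\sqrt{s_1}).
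\]
Fix $s_1$ so that this is below $\delta/2$ for all small $\eps$.

Now let $s\ge s_1$, and suppose that $Q(V)<M-s$ for some $V\in\cV(a)$. Lemma \ref{order}(ii) gives at least $c\,n(s)$ blocks with $R_\ell>M-s/2$ and $F_\ell(V)<M-s$. If instead $Q(V)>M+s$, it gives at least $c\,n(s)$ blocks with $R_\ell<M+s/2$ and $F_\ell(V)>M+s$. In both cases these blocks satisfy $|F_\ell(V)-R_\ell|\ge\max(s/2,|R_\ell-M|)$. As $a^2\le s/4$, it follows that $T(a,s/4)\ge c\,n(s)$.

Here $b\le\max\{1,s_*\}\le Cs$, so $\psi(s)\le C$ by \eqref{pN}. By Lemma \ref{count} and \eqref{ratio}, the last event has probability at most $C\sqrt\eps$, which is below $\delta/2$ for small $\eps$.
\end{proof}

\subsection{Overfitting the Blocks Near the Median}
For the lower bound, we construct a wrong subspace whose median loss is smaller than that of $V^*$. Identify $(V^*)^\perp$ with $\Real^q$, and for $\theta\in\Real^q$ put
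\[
V_\theta=\operatorname{span}(e_1+\theta,e_2,\dots,e_d),\qquad \nu(\theta)=\sqrt B\|\theta\| .
\]
Then $a(V_\theta)\le\sqrt\lambda\,\nu(\theta)$. Let $y$ be the first column of $Y$, and let $g=Z^\top y/\sqrt R$. The pair $(y,g)$ is independent of $R$ and has the same law as $(-y,-g)$. Also $\E gg^\top=(1+\lambda)I/q$.

Call a block \emph{typical} if $\|y\|^2/B$ and $\|g\|^2$ lie in $[1/C_0,C_0]$. We have
\[
\|g\|^2=\frac{\|y\|^2}B\cdot\frac{\|Z^\top y\|^2}{q\|y\|^2}\cdot\frac{Bq}R ,
\]
and each factor is, up to a constant, a normalized chi-square variable or the reciprocal of one. So we can fix $C_0$ such that a block is typical with probability at least $0.99$.

Approximating each row of $X$ by the point of $V_\theta$ with the same first $d$ coordinates gives
\begin{equation}\label{sur}
F(V_\theta)\le\|Z-y\theta^\top\|^2=G(\theta)-\|y\|^2\|\theta\|^2,\qquad
G(\theta):=R-2\sqrt R\langle g,\theta\rangle+2\|y\|^2\|\theta\|^2 .
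\end{equation}

\begin{lemma}\label{cross}
For a Gaussian block, a fixed $\theta$ with $\nu=\nu(\theta)$, and all $x\in\Real$ and $s\ge0$,
\[
\sP\big(|R-x|\le s+|G(\theta)-R|\big)\le\frac{C(s+\nu+\nu^2)}\sigma,\qquad
\sP(G(\theta)\le x)\ge H(x)-\frac{C\nu^2}\sigma .
\]
\end{lemma}
\begin{proof}
We have $\E[(G(\theta)-R)^2\mid R]\le C(\nu+\nu^2)^2(1+R/\sigma^2)$. Moreover $(1+z/\sigma^2)H'(z)\le C/\sigma$, because $zH'(z)/\sigma^2$ is the $\chi^2_{\sigma^2+2}$ density. By Chebyshev's inequality given $R$, the first probability is at most
\[
\frac{Cs}\sigma+\frac C\sigma\int\min\Big\{1,\frac{(\nu+\nu^2)^2}{(z-x)^2}\Big\}dz ,
\]
which gives the first bound.

Given $y$, the variable $\|Z-y\theta^\top\|^2$ is noncentral chi-square with noncentrality $\|y\|^2\|\theta\|^2$. By its representation as a Poisson mixture, $G(\theta)$ has the law of $R$ plus an independent nonnegative variable with mean $2(1+\lambda)\nu^2$. The second bound follows from $H'\le C/\sigma$.
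\end{proof}

\begin{proposition}\label{overfit}
Let $L=2h-1$, $k=h$ and $p\le N$. With probability at least $c$, we have $\min_VQ(V)\le M-cs_*$.
\end{proposition}
\begin{proof}
We use Lemma \ref{order} with $\delta=0.01$. The first case below determines a constant $C_*$, and the second works for any value of it.

\medskip\noindent\emph{Case 1: $\rho>C_*p$.} Let $\eps$ be a small constant and $C_*=\eps^{-3/2}$, so that $s_*\le\eps$. Until $\eps$ is fixed, constants do not depend on it. Put
\[
a=\eps\sqrt{s_*},\qquad s=a^2,\qquad \tau=\eps^{3/4}s_*/\sigma .
\]
Note that $p/\rho=s_*^{3/2}\le a$. Work under $\sP_t$. Let $W$ be the set of typical blocks, other than the pivot, with $|R_\ell-t|\le a$. Define
\[
\theta=\tau\sum_{\ell\in W}g_\ell ,
\]
and let $\theta_\ell$ be the same sum with block $\ell$ left out. The vectors $\one\{\ell\in W\}g_\ell$ are independent, symmetric and bounded, and $\E_t|W|^2\le C(\rho a)^2$. Hence
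\begin{equation}\label{mom}
\E_t\nu(\theta)^4\le C(B\tau^2\rho a)^2\le C\eps a^4 ,
\end{equation}
and the same bound holds when blocks are left out.

For $\ell\in W$, use \eqref{sur} and $\|\theta\|^2\le2\|\theta_\ell\|^2+2\tau^2\|g_\ell\|^2$ to get
\[
F_\ell(V_\theta)\le G_\ell(\theta_\ell)-2\tau\|g_\ell\|^2\big(\sqrt{R_\ell}-\tau\|y_\ell\|^2\big)\le G_\ell(\theta_\ell)-\beta,\qquad \beta:=c\eps^{3/4}s_*\le a/4 .
\]
For $\ell\notin W$ we have $F_\ell(V_\theta)\le G_\ell(\theta_\ell)$. Therefore
\[
\Gamma(V_\theta,t-s)\ge\sum_{\ell\ne\text{pivot}}I_\ell(\theta_\ell),\qquad
I_\ell(\theta'):=\one\big\{G_\ell(\theta')\le t-s+\beta\one\{\ell\in W\}\big\}-\one\{R_\ell<t\}.
\]
We estimate the mean of this sum one pair at a time. Take a lower block $i$ and an upper block $j$, and let $\theta^\circ$ be the sum with both left out. There are three contributions.

First, $\theta_i=\theta^\circ$ unless $j\in W$, an event of probability at most $Ca/\sigma$. Given block $j$, both $\nu(\theta_i)$ and $\nu(\theta^\circ)$ have second moment at most $Ca^2$ and are independent of block $i$. By Lemma \ref{cross}, each of $I_i(\theta_i)$ and $I_i(\theta^\circ)$ is then nonzero with probability at most $Ca/\sigma$. The same holds with $i$ and $j$ exchanged. Replacing $\theta_i$ and $\theta_j$ by $\theta^\circ$ thus changes the mean by at most $Ca^2/\sigma^2$.

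Second, set $\beta$ to zero for the moment. For a fresh Gaussian block, independent of $\theta^\circ$, let $P_+=\sP(G(\theta^\circ)\le t-s,R>t)$ and $P_-=\sP(G(\theta^\circ)>t-s,R<t)$. By regularity and both parts of Lemma \ref{cross}, the mean of $I_i(\theta^\circ)+I_j(\theta^\circ)$ is
\[
\frac{P_+}{1-H(t)}-\frac{P_-}{H(t)}\ge2(P_+-P_-)-\frac{C(P_++P_-)}{\sqrt L}\ge-\frac C\sigma\Big(a^2+\frac a{\sqrt L}\Big).
\]

Third, restoring $\beta$ adds the probabilities of the events $\{\ell\in W,\ t-s<G_\ell(\theta^\circ)\le t-s+\beta\}$ for $\ell=i,j$. By \eqref{mom} and Markov's inequality, with probability at least $1/2$ the pair $(y,g)$ is typical and
\[
\sigma|\langle g,\theta^\circ\rangle|\le\eps^{1/8}a,\qquad \|y\|^2\|\theta^\circ\|^2\le\eps^{1/8}a .
\]
Fix such $y,g,\theta^\circ$, and regard $G(\theta^\circ)$ as a function of $R\in[t-a,t+a]$. It differs from $R$ by at most $a/4$, and its derivative lies in $[1/2,2]$. It therefore takes values in $(t-s,t-s+\beta]$ on an interval of length at least $\beta/2$. The densities of $R_i$ and $R_j$ sum to at least $c/\sigma$ there, so the gain is at least $c\beta/\sigma$.

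Sum over $h-1\asymp L$ disjoint pairs. Since $Ls_*\ge\rho s_*\ge1$, we have $a/\sqrt L\le\eps s_*$, and hence
\[
\E_t\Gamma(V_\theta,t-s)\ge(c\eps^{3/4}-C\eps)\rho s_* .
\]
Now fix $\eps$ so that the right side is at least $c\rho s_*$.

Let $\pi=\sP_t(\Gamma(V_\theta,t-s)>0)$. Since $\sP(F(V)\le t-s)\le H(t)$, Lemma \ref{vc} with $w=4^{j+1}a$ shows that $\sup_{V\in\cV(2^ja)}\Gamma(V,t-s)_+$ has $L^2$ norm at most $C2^j\sqrt{\rho ap}\le C2^j\rho s_*$. Split according to the first $j\ge0$ with $V_\theta\in\cV(2^ja)$. By the Cauchy--Schwarz inequality and \eqref{mom},
\[
c\rho s_*\le C\rho s_*\sum_{j\ge0}2^j\min\{\pi,16^{-j}\}^{1/2}\le C\rho s_*\,\pi^{1/4}.
\]
Thus $\pi\ge c$, and \eqref{sign} gives the claim.

\medskip\noindent\emph{Case 2: $\rho\le C_*p$.} Here $b\ge c$ and $b\ge s_*$. With a new small constant $\eps$, put
\[
K=\lceil\eps^4\rho b\rceil,\qquad s=\eps^6b,\qquad \vartheta^2=\min\{1,\eps^{10}b/B\}.
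\]
By \eqref{pN}, $K-1\le\eps^4p/b\le\kappa L/2$. Also $K\le2p/b$ always, and $K\le2\eps^4p/b$ if $K\ge2$. Let $W$ consist of the blocks whose $R_\ell$ have ranks $h,\dots,h+K-1$, and define
\[
S=\sum_{\ell\in W}g_\ell,\qquad \theta=\vartheta S/\|S\| .
\]
Given all the $R_\ell$, the pairs $(y_\ell,g_\ell)$ are i.i.d. Hence $\E\|S\|^2=(1+\lambda)K$, and for $\ell\in W$,
\[
\E\langle g_\ell,S-g_\ell\rangle^2\le C(K-1)/q\le C\eps^4 .
\]
Call $\ell\in W$ good if it is typical, $\langle g_\ell,S\rangle\ge1/(2C_0)$, and $\|S\|^2\le100(1+\lambda)K$. Each $\ell\in W$ is good with probability at least $0.97$. So at least $K/2$ blocks are good with probability at least $0.94$.

When $M$ is central, a good block satisfies
\[
\mu_\ell:=\frac{\sqrt{R_\ell}\,\langle g_\ell,S\rangle}{\|S\|\,\|y_\ell\|^2}\ge c\sqrt{\frac p{KB}}\ge\vartheta .
\]
Projecting onto $y_\ell$ gives $\|y_\ell+Z_\ell\theta\|\ge\|y_\ell\|(1+\vartheta\mu_\ell)$. Consequently,
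\[
R_\ell-F_\ell(V_\theta)=\frac{\|y_\ell+Z_\ell\theta\|^2}{1+\vartheta^2}-\|y_\ell\|^2
\ge\frac{\|y_\ell\|^2}2(\vartheta\mu_\ell+\vartheta^2\mu_\ell^2)
\ge c\Big(\vartheta\sqrt{\frac{Bp}K}+\frac{\vartheta^2p}K\Big).
\]
If $\vartheta=1$, this is at least $cb$. Otherwise it is at least $c\eps^5b$ when $K=1$, and at least $c\eps^3b$ when $K\ge2$. On the event of Lemma \ref{order}, $R_\ell-M$ is zero when $K=1$ and at most $C\eps^4b$ in general. For small $\eps$, every good block therefore has $F_\ell(V_\theta)\le M-s$.

Under $\sP_t$, the lower blocks are independent of $\theta$, and $\nu(\theta)\le\eps^5\sqrt b\le C\eps^5b$. By \eqref{sur} and Lemma \ref{cross}, the expected number of lower blocks with $F_\ell(V_\theta)>t-s$ is at most $C\eps^5\rho b\le C\eps K$. With probability at least $0.99$ there are fewer than $K/2$ of them. Altogether, with probability at least $0.9$, more than $h-1$ blocks have $F_\ell(V_\theta)\le M-s$. This means that $Q(V_\theta)\le M-\eps^6b$.
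\end{proof}

\subsection{The Excess Risk}\label{risk}
We return to contaminated data. Since $q\asymp p$ and $B=N/L$,
\begin{equation}\label{rate}
r:=\min\bigg\{1,\ \min\Big\{\frac{pL}N,\Big(\frac{p^3L}{N^3}\Big)^{1/4},\frac p{N^{2/3}}\Big\}+m\sqrt{\frac p{LN}}\bigg\}
\asymp\min\Big\{1,\frac{s_*+m/\rho}B\Big\}.
\end{equation}

\begin{theorem}\label{main}
Assume A\ref{a1} and A\ref{a2}.
\begin{enumerate}
\item[(a)] For every $\delta>0$ there is $C=C(d,\lambda,\eta,\delta)$ such that, with probability at least $1-\delta$, $\Risk(\hat V)\le Cr$ for all values of the outliers and every minimizer $\hat V$.
\item[(b)] There are $c=c(d,\lambda,\eta)>0$ and a choice of the outliers, independent of the inliers, such that with probability at least $c$ every minimizer satisfies $\Risk(\hat V)\ge cr$.
\end{enumerate}
\end{theorem}
\begin{proof}
Complete the inliers to a clean sample by placing independent $\mathcal N(0,\Sigma)$ points at the indices in $\cO$. The symbols $F_\ell$ and $R_\ell$ refer to this sample. Let $\hat Q(V)$ be the median of the observed block sums.

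(a) Take $k=h-m$, which is at least $\kappa L$ by A\ref{a2}. The two samples differ in $m$ blocks, so
\[
Q(\hat V)\le\hat Q(\hat V)\le\hat Q(V^*)\le R_{(h+m)} .
\]
With probability at least $1-\delta/2$, we have $R_{(h+m)}-R_{(h-m)}\le Cm/\rho$. Indeed, both order statistics are central with high probability, and $H(R_{(h+m)})-H(R_{(h-m)})$ has mean $2m/(L+1)$. Proposition \ref{growth} now yields
\begin{equation}\label{upper}
B\,\Risk(\hat V)\le C(s_*+p/L+m/\rho).
\end{equation}
If $\rho\le p$, then $p/L\le Cs_*$ by \eqref{pN}. Otherwise $p/L\le p/\rho\le s_*$. Together with $\Risk\le\lambda d$, this proves (a).

(b) Take $k=h$. Suppose first that $m/\rho\le s_*$. Let the outliers be the added Gaussian points, so that $\hat Q=Q$. By Proposition \ref{overfit}, $\min_VQ(V)\le M-c_1s_*$ with probability at least $c_2$. Apply Proposition \ref{flat} with $s=c_1s_*/2$ and $\delta=c_2/2$. With probability at least $c_2/2$, no $V$ with $a(V)^2\le\eps\min\{s,B\}$ is a minimizer. By \eqref{rate}, this is the claim.

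Suppose now that $m/\rho>s_*$. Let $Q'(V)$ be the $h$-th smallest loss among the $L-m$ uncontaminated blocks, and let $M'=Q'(V^*)$. The ranks of the contaminated blocks among $R_1,\dots,R_L$ form a uniform random set. By symmetry, with probability at least $1/2$, at least $j=\lceil m/2\rceil$ of these ranks are at most $h$. In that case $M'\ge R_{(h+j)}$.

The difference $H(R_{(h+j)})-H(M)$ has the law of the $j$-th uniform order statistic, so it exceeds $j/(100L)$ with probability at least $0.99$. Since $H'\le C/\sigma$, we get
\[
\sP(M'\ge M+3s)\ge0.49,\qquad s:=c_3m/\rho ,
\]
for a constant $c_3>0$. Apply Proposition \ref{flat} with $\delta=0.1$ to both $Q$ and $Q'$. The second application is allowed because $L-m\ge L/2$ and $h-m\ge\kappa L$. With $a^2=\eps\min\{s,B\}$ and probability at least $0.29$,
\begin{equation}\label{gap}
Q(V)\le M+s\quad\text{and}\quad Q'(V)\ge M+2s\qquad\text{for all }V\in\cV(a).
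\end{equation}

We may assume that $\eps<\lambda$. Choose a deterministic $\theta$ with $a(V_\theta)=a$, and put every outlier at $\Lambda v$, where $v=e_1+\theta$ and $\Lambda$ is large. The outliers lie in $V_\theta$, so $\hat Q(V_\theta)\le Q(V_\theta)\le M+s$ on the event \eqref{gap}.

Any $V$ containing $v$ has $\Risk(V)\ge\lambda\|\theta\|^2/(1+\|\theta\|^2)=\Risk(V_\theta)$. By compactness, $\xi_V(v)$ is therefore bounded away from zero on $\cV(a/2)$. For large deterministic $\Lambda$, with probability at least $0.99$, every contaminated block has loss above $M+2s$ throughout $\cV(a/2)$. Then \eqref{gap} gives $\hat Q\ge M+2s$ on $\cV(a/2)$. So with probability at least $1/4$, every minimizer has $\Risk(\hat V)\ge a^2/(4B)\ge cr$.
\end{proof}

The upper bound carries over to the explained variance. The block values now have spread $\sqrt{Bd}$ instead of $\sqrt{Bq}$, and so many more of them lie near the median.

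\begin{theorem}\label{var}
Assume A\ref{a1}, A\ref{a2} and $Bd\ge2$, and fix $\delta>0$. With probability at least $1-\delta$, for all values of the outliers and every maximizer $\tilde V$,
\[
\Risk(\tilde V)\le C\bigg(\frac pN+\min\Big\{\frac{pL}N,\Big(\frac{p^2L}{N^3}\Big)^{1/4},\Big(\frac pN\Big)^{2/3}\Big\}+\frac m{\sqrt{LN}}\bigg)
\le C\bigg(\Big(\frac pN\Big)^{2/3}+\sqrt{\frac mN}\bigg).
\]
\end{theorem}
\begin{proof}
Redefine $F_\ell(V)=-\|X_\ell\Pi_V\|^2$, $R_\ell=-\|Y_\ell\|^2$ and $\sigma=\sqrt{Bd}$, and define $H,\rho,n,b,s_*$ accordingly. By \eqref{pyth}, the decomposition \eqref{decomp} is unchanged. The loss is still quadratic in an orthonormal basis of $V$. The proof of \eqref{upper} used the form of $R$ in only two places.

The first is Lemma \ref{pop}. Now $R\sim-(1+\lambda)\chi^2_{\sigma^2}$ with $\sigma^2\ge2$, so the statements about $H$ persist. The compression of $\Sigma$ to $V$ has eigenvalues $1+\lambda-\lambda_j$, $j\le d$, with $0\le\lambda_j\le\lambda$ and $\sum_j\lambda_j=\Risk(V)$. Hence $F(V)$ has the law of $R(1-\zeta)$, where $\zeta=\sum_j\lambda_j\beta_j/(1+\lambda)\le\lambda/(1+\lambda)$ and $(\beta_j)$ is an independent Dirichlet vector. For central $t$ we have $t-t/(1-\zeta)\asymp\sigma^2\zeta$. Also $\E\sigma^2\zeta\asymp a(V)^2$ and $\E\zeta^2\le3(\E\zeta)^2$, so the lemma follows as before.

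The second is case (II) of \eqref{cosh}. Here we condition on $\sigma^2\le\|Y'\|^2/(1+\lambda)\le\sigma^2+\sigma$ and rescale $Y'$ instead of $Z'$. The remainder term becomes $(\gamma^2-1)B(1+\lambda)\operatorname{tr}A_0$, which is again at most $C\sqrt B\|A\|$ in absolute value.

Thus \eqref{upper} holds for $\tilde V$ with $\rho=L/\sqrt{Bd}$, which is the first inequality. The second follows from $p\le N$ and $m\le L$.
\end{proof}

\subsection{Consistency and the Number of Blocks}
Let $p,L,m$ vary with $N$, while $d,\lambda,\eta$ stay fixed. Call an estimator \emph{consistent} if its excess risk tends to zero in probability for every choice of the outliers.

\begin{corollary}\label{cor}
Assume A\ref{a1} and A\ref{a2}.
\begin{enumerate}
\item[(a)] MoMPCA is consistent if and only if $pL^{1/3}+pm^2/L=o(N)$.
\item[(b)] For $m\ge1$, the smallest value of $r$ over $L$ is of order
\[
\min\Big\{1,\ \min\{m,p\}^{1/3}\Big(\frac pN\Big)^{2/3}+\frac{m\sqrt p}N\Big\}.
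\]
Some choice of $L$ makes MoMPCA consistent if and only if $p\sqrt m+m\sqrt p=o(N)$.
\item[(c)] If $p+m=o(N)$, then $\tilde V$ is consistent for every admissible $L$ with $Bd\ge2$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{main}, MoMPCA is consistent exactly when $r\to0$. Put $z=p^3L/N^3$. As $1\le L\le N$, the inner minimum in \eqref{rate} lies between $\min\{z^{1/3},z^{1/4}\}$ and $z^{1/4}$. This proves (a).

For (b), let $L_0=m^{4/3}(N/p)^{1/3}\ge m$. At $L=L_0$, both $z^{1/4}$ and the outlier term equal $m^{1/3}(p/N)^{2/3}$. For $L\le L_0$ the outlier term is at least this large. For $L\ge L_0$ each term of the inner minimum is at least $\min\{m,p\}^{1/3}(p/N)^{2/3}$. The outlier term is also always at least $m\sqrt p/N$. These bounds are attained with $L\asymp\min\{L_0,N\}$ if $m\le p$, and with $L\asymp N$ if $m>p$. The resulting rate tends to zero exactly when $mp^2+m^2p=o(N^2)$.

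Part (c) follows from Theorem \ref{var}.
\end{proof}

\textbf{Remark: Random Partitions.} If the outliers lie in distinct blocks, then $m=|\cO|$. A random partition does not help. When $|\cO|\le L/2$, the expected number of pairs of outliers sharing a block is at most $|\cO|/4$. So $m\ge|\cO|/2$ with probability at least $1/2$.

\textbf{Remark: Choice of $L$.} The bound of \cite{pcd} favors the smallest admissible number of blocks, $L\asymp m$. In our model this choice gives $r\asymp\min\{1,\sqrt{pm/N}\}$ and needs $N\gg pm$. Taking more blocks lowers the requirement to $p\sqrt m+m\sqrt p$. Even then, the fraction of outliers must be $o(p^{-1/2})$.

\textbf{Remark: Fixed Dimension.} For fixed $p$ and clean data, $r\asymp\min\{L/N,N^{-2/3}\}$. This MoM minimizer thus always beats the rate $N^{-1/2}$, in line with the simulations of \cite{llm} for classification. However, $\sqrt N\|\Pi_{\hat V}-\Pi_{V^*}\|$ is not tight when $L\to\infty$. The $\sqrt N$ asymptotic normality proved in \cite{minsker20} for direct minimizers of smooth robust risks therefore does not extend to the median.

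\section{Conclusion}\label{concl}
We have determined the excess risk of MoMPCA in the spiked Gaussian model up to constants. The estimator is governed by the blocks near the median, and the total squared norm in \eqref{pyth} thins out these blocks by a factor of $\sqrt p$. They are then easy to overfit, and a few outliers suffice to make a wrong subspace optimal. Using the explained variance removes this factor, and the sample size needed for consistency falls from $p\sqrt m+m\sqrt p$ to $p+m$.

The lower bounds apply to every class of distributions that contains this model, including the fourth moment class of \cite{pcd}. The upper bounds are proved only for Gaussian inliers, with $d$ and $\lambda$ fixed. All results concern global optimizers rather than the iterates of a gradient method. Exact rates for general spectra in a Hilbert space, and for heavy-tailed inliers, are left for future work.

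\end{document}
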